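\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ZZ{\mathbb{Z}}
\def\eps{\varepsilon}
\def\LL{\mathcal{L}}
\def\FF{\mathcal{F}}
\def\KL{\mathrm{KL}}
\newcommand{\step}[1]{\bigskip\noindent{\bf #1 }}

\title{A sharp criterion for distinguishing phylogenies from sequence lengths under the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when one sample of leaf sequence lengths can distinguish two phylogenies under the TKF91 model, in the regime where the expected length diverges. For binary trees with edge lengths bounded above and below, and with a number of leaves that may grow at any rate, a consistent test exists if and only if the branch score distance between the trees diverges. For any two fixed trees we identify the exact limit of the total variation distance. For two leaves we also give an explicit bound that holds at all rates and heights. These results strengthen a theorem of Fan, Legried and Roch, who showed for two leaves that the total variation distance stays away from one.
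\end{abstract}

\section{Introduction}

The goal of phylogeny estimation is to recover the tree of descent of a set of species, with its edge lengths, from their molecular sequences. Most of the statistical theory concerns substitution models~\cite{SS03}, under which all sequences have the same length. In the TKF91 model~\cite{TKF91}, sites are also inserted at rate $\lambda$ and deleted at rate $\mu>\lambda$, so the length is itself a Markov process on the tree. Thatte~\cite{Tha06} showed that the joint law of the leaf lengths determines the tree; see~\cite{XLF24} for identifiability without stationarity. Thatte also proposed estimating distances from a single sample of lengths in the limit $\lambda\nearrow\mu$, where the mean length $L=\lambda/(\mu-\lambda)$ diverges.

Fan, Legried and Roch~\cite{FLR20} proved that such estimates cannot be consistent. For two-leaf trees of different heights, the total variation distance between the laws of the leaf lengths has limit superior less than $1$. The same authors later obtained an analogue for $k$-mer counts under a substitution model~\cite{FLR22}, and pointed out there that the result on lengths covers only distance-based methods. To our knowledge it has not been improved since. It does not give the size of the overlap, and it does not treat larger trees, where the other leaves carry additional information.

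We settle both questions. We compute the limit of the total variation distance for every pair of fixed trees, and we bound it explicitly for two leaves at every $\lambda<\mu$. Our main theorem allows the trees to vary with $\lambda$, with no relation imposed between their size and $L$. It says that two binary trees with bounded edge lengths can be told apart with vanishing error exactly when their branch score distance~\cite{KF94} tends to infinity.

The impossibility statements rest on a pointwise bound for the time derivative of the logarithm of the transition probabilities. It is modelled on the inequality of Li and Yau~\cite{LY86} for the heat equation, although our proof is elementary. The limit is the Brownian trait model of Felsenstein~\cite{Fel85}. The closest precedents for the positive half of the criterion concern substitution models. Steel and Sz\'ekely~\cite{SS06} showed that a large tree is typically at nearly maximal variational distance from a random one. Roch and Sly~\cite{RS17} bounded this distance from below in terms of a combinatorial distance, for discretized edge lengths below the Kesten--Stigum threshold. From~\cite{RS17} we borrow the plan of estimating ancestral states on shared subtrees and then selecting well separated local tests. The weighted averages that we use for this are standard in root reconstruction~\cite{EKPS00}. Unlike~\cite{RS17}, we obtain no exponential error rate. On the other hand, we allow arbitrarily small differences in edge lengths and obtain a necessary and sufficient condition.

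\bigskip

{\bf Organization.} Section~\ref{sec:defs} describes the model and the distance between trees. Section~\ref{sec:results} states the results and outlines the argument. The proofs are in Section~\ref{sec:proof}.

\section{Basic definitions}
\label{sec:defs}

A TKF91 sequence consists of an immortal link followed by finitely many mortal links, or sites. Every link inserts a new site at rate $\lambda$, and every site is deleted at rate $\mu$. Substitutions do not affect the number of sites, so we need only the following process.

\begin{definition}[Length process]
For $0<\lambda<\mu$, the \textbf{length process} $(N_t)_{t\ge0}$ is the Markov chain on $\ZZ_+$ that jumps from $i$ to $i+1$ at rate $\lambda(i+1)$ and from $i$ to $i-1$ at rate $\mu i$. It is reversible with respect to $\pi(i)=(1-\lambda/\mu)(\lambda/\mu)^i$, which has mean $L$.
\end{definition}

A \textbf{phylogeny} $T$ is a finite tree with positive edge lengths, leaves labelled $1,\dots,n$ where $n\ge2$, and no vertex of degree two. It is \textbf{binary} if all internal vertices have degree three. We write $d_T(u,v)$ for the length of the path from $u$ to $v$. A \textbf{cherry} is a pair of leaves with a common neighbor. Removing an edge divides the leaves into two sets, and this bipartition is the \textbf{split} of the edge.

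\begin{definition}[Branch score distance~\cite{KF94}]
Let $w_T(\sigma)$ be the length of the edge of $T$ with split $\sigma$, or $0$ if there is no such edge. For phylogenies on the same leaves,
\[
d(T,T')=\Big(\sum_\sigma\big(w_T(\sigma)-w_{T'}(\sigma)\big)^2\Big)^{1/2}.
\]
\end{definition}

\bigskip

{\bf Setting.} Draw the length at a root from $\pi$ and run the length process along the edges, independently on different branches given the length at the branching point. Let $N_v$ be the length at vertex $v$, and let $\LL_T$ be the law of the vector of lengths at the leaves. By reversibility the position of the root is irrelevant, so we place it wherever convenient. In particular, the two-leaf tree of height $h$ in~\cite{FLR20} is a single edge of length $2h$. We write $\|\cdot\|_{TV}$ for total variation distance, $\KL$ for Kullback--Leibler divergence, and $\varphi,\Phi$ for the standard normal density and distribution function.

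\section{Main results}
\label{sec:results}

We begin with the setting of~\cite{FLR20}, whose theorem is that $\limsup_{\lambda\nearrow\mu}\|\LL_1-\LL_2\|_{TV}<1$ in the notation below.

\begin{theorem}[Two leaves]\label{T:two}
Let $\LL_1,\LL_2$ be the laws of the leaf lengths on two-leaf trees of heights $h_1>h_2>0$. For all $0<\lambda<\mu$,
\begin{equation}\label{E:sinh}
\|\LL_1-\LL_2\|_{TV}\le 1-\frac{\sinh((\mu-\lambda)h_2)}{\sinh((\mu-\lambda)h_1)}.
\end{equation}
Moreover, with $r=h_1/h_2$ and $\mu$ fixed,
\begin{equation}\label{E:twolimit}
\lim_{\lambda\nearrow\mu}\|\LL_1-\LL_2\|_{TV}
=2\,\Phi\bigg(\sqrt{\frac{r\log r}{r-1}}\bigg)-2\,\Phi\bigg(\sqrt{\frac{\log r}{r-1}}\bigg).
\end{equation}
\end{theorem}

Between two equally likely hypotheses, the best test is correct with probability $(1+\|\LL_1-\LL_2\|_{TV})/2$. In the limit this is about $0.58$ for $r=2$ and about $0.75$ for $r=10$. Formula~\eqref{E:twolimit} is a special case of the next result. For leaves $x,y\ne1$, put $\Sigma_T(x,y)=\frac12(d_T(1,x)+d_T(1,y)-d_T(x,y))$.

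\begin{theorem}[Exact limit on fixed trees]\label{T:limit}
For any phylogenies $T,T'$ on the same leaves and any fixed $\mu$,
\[
\lim_{\lambda\nearrow\mu}\|\LL_T-\LL_{T'}\|_{TV}=\|\mathcal N(0,\Sigma_T)-\mathcal N(0,\Sigma_{T'})\|_{TV}<1.
\]
\end{theorem}

Our main theorem lets the trees, and their number of leaves, depend on $\lambda$ in any way.

\begin{theorem}[Criterion for consistent testing]\label{T:main}
Fix $\mu>0$ and $0<f\le g<\infty$, and consider binary phylogenies with all edge lengths in $[f,g]$.
\begin{enumerate}
\item[(i)] For each $R$ there is $C=C(\mu,f,g,R)$ such that, for all $\lambda\in[\mu/2,\mu)$, all $n$, and all $T,T'$ on $n$ leaves with $d(T,T')\le R$,
\[
\KL(\LL_T\,\|\,\LL_{T'})\le C\,d(T,T')^2
\quad\text{and}\quad
\|\LL_T-\LL_{T'}\|_{TV}\le1-\tfrac12e^{-CR^2}.
\]
\item[(ii)] For each $\lambda$, let $T_\lambda,T'_\lambda$ be two such phylogenies on the same leaves. Then, as $\lambda\nearrow\mu$,
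\[
\|\LL_{T_\lambda}-\LL_{T'_\lambda}\|_{TV}\to1
\quad\text{if and only if}\quad
d(T_\lambda,T'_\lambda)\to\infty.
\]
\end{enumerate}
\end{theorem}

Thus no method based on lengths can consistently detect a change in one edge length, or one nearest neighbor interchange, however many taxa are sampled. By contrast, a change of every edge length by $\pm\delta$ can be detected consistently exactly when $\delta\sqrt n\to\infty$.

\bigskip

{\bf Proof idea.} Here is the heuristic picture, with $\mu=1$. Near a typical value $N\asymp L$, the length moves like a Brownian motion with variance $2N$ per unit time. Each edge therefore contributes about one Gaussian observation with variance proportional to its length. Changing that length by $\delta$ yields information of order $\delta^2$, whatever the value of $L$, and summing over edges suggests the branch score distance. This picture is not accurate on large trees, where $n$ and the depth may far exceed $L$, so the proof of Theorem~\ref{T:main} makes no joint Gaussian approximation. The steps are as follows.
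\begin{enumerate}
\item We bound the time derivative of the log transition probabilities. This gives~\eqref{E:sinh}.
\item A local limit theorem gives Theorem~\ref{T:limit}.
\item We bound the divergence between two trees by a sum over edges.
\item We build a quadratic test for differences in edge lengths.
\item If many splits differ, we find either two subtrees that are close in one tree and far apart in the other, or many small conflicting quartets. Each case yields a test.
\item We combine these results to obtain Theorem~\ref{T:main}(ii).
\end{enumerate}

\section{Proof}
\label{sec:proof}

Rescale time so that $\mu=1$, and put $\eps=1-\lambda$, so that $L=\lambda/\eps$. Let $p_t(i,j)$ be the transition probabilities of the length process. Let $P_t(i,j)=\pi(i)p_t(i,j)$ be the stationary law of $(N_0,N_t)$, with expectation $\E_t$.

\step{Step 1. A Li--Yau inequality for the length process.}
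Set $\rho=e^{-\eps t}$ and $\eta=(1-\rho)/(1-\lambda\rho)$, and let $\Gamma$ be geometric with $\P(\Gamma=m)=(1-\lambda\eta)(\lambda\eta)^m$ for $m\ge0$. By~\cite{TKF91}, the families of different links at time $t$ are independent. The family of a site is empty with probability $\eta$, and otherwise its size is distributed as $1+\Gamma$. The number of sites descending from the immortal link is distributed as $\Gamma$. Conditioning on the number $k$ of sites with a nonempty family gives
\begin{align}
p_t(i,j)&=\sum_k\binom ik(1-\eta)^k\eta^{i-k}\binom jk(1-\lambda\eta)^{k+1}(\lambda\eta)^{j-k}\label{E:kernel}\\
&=(1-\lambda\eta)\,\P\big(\mathrm{Bin}(i,1-\eta)+\mathrm{Bin}(j,\lambda\eta)=j\big),\label{E:binom}
\end{align}
where the two binomial variables are independent.

\begin{lemma}\label{L:score}
Let $S_t(i,j)=\partial_t\log p_t(i,j)$ and $M=i+j+1$. For all $\lambda\in(0,1)$, $t>0$ and $i,j\in\ZZ_+$,
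\[
-\frac{\eps}{e^{\eps t}-1}-\frac{\eps^2M}{2(1+\lambda)}
\;\le\;S_t(i,j)\;\le\;
\frac\eps2+\frac1t\Big(\frac1t+\frac\eps2\Big)\frac{(i-j)^2}{\sqrt\lambda\,M}.
\]
\end{lemma}

\begin{proof}
Put
\[
a=\frac\eps2\coth\frac{\eps t}2,\qquad b=\frac{\eps}{2\sinh(\eps t/2)},\qquad\gamma=\frac{1+\lambda}2,\qquad\theta=\frac{\sqrt\lambda}{b}.
\]
Then $a^2-b^2=\gamma^2-\lambda=\eps^2/4$, $a'=-b^2$, $b'=-ab$, $b\le1/t$ and $a\le1/t+\eps/2$. Also
\begin{equation}\label{E:eta}
\frac1\eta=a+\gamma,\qquad
\frac{1-\eta}\eta=a-\frac\eps2=\frac{\eps}{e^{\eps t}-1},\qquad
\frac{1-\lambda\eta}\eta=a+\frac\eps2.
\end{equation}
So~\eqref{E:kernel} reads $p_t(i,j)=(a+\eps/2)\lambda^j\eta^M\sum_k\binom ik\binom jk\theta^{-2k}$. Let $J$ be a random variable with $w_k=\P(J=k)$ proportional to the $k$th term of this sum. Write $m=\E J$ and $m_0=M/(2(1+\theta))$. Differentiating,
\begin{equation}\label{E:score}
S_t=-\Big(a-\frac\eps2\Big)+\frac{Mb^2}{a+\gamma}-2am=-\Big(a-\frac\eps2\Big)-MB+2a(m_0-m),
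\end{equation}
where
\[
B=\frac{ab}{b+\sqrt\lambda}-\frac{b^2}{a+\gamma}=\frac{\eps^2b}{4(b\gamma+a\sqrt\lambda)}\in\Big[0,\frac{\eps^2}{2(1+\lambda)}\Big].
\]
The second expression for $B$ comes from the identity
\[
(\eps^2/4+a\gamma-b\sqrt\lambda)(b\gamma+a\sqrt\lambda)=(\eps^2/4)(b+\sqrt\lambda)(a+\gamma).
\]
By~\eqref{E:score}, it remains to prove that
\begin{equation}\label{E:m}
0\le m_0-m\le\frac12+\frac{(i-j)^2}{2\theta M}.
\end{equation}

For $0\le k\le i\wedge j$ we have
\begin{equation}\label{E:rec}
\theta^2(k+1)^2w_{k+1}=(i-k)(j-k)w_k.
\end{equation}
Two applications of the arithmetic-geometric mean inequality give
\[
\theta(k+1)w_{k+1}=\sqrt{(i-k)(j-k)w_kw_{k+1}}\le\Big(\frac{i+j}2-k\Big)\frac{w_k+w_{k+1}}2.
\]
Summing over $k$ yields $\theta m\le M/2-m$, that is, $m\le m_0$.

For the other bound, note that $\psi(k)=(k+1)w_{k+1}/w_k$ is nonincreasing by~\eqref{E:rec}. Hence $\E[J(J-1)]=\E[J\psi(J)]\le\E J\;\E\psi(J)=m^2$. With $y=m+1/2$, this gives $\E J^2\le y^2$. Summing~\eqref{E:rec},
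\[
\theta^2y^2\ge\theta^2\E J^2=\E[(i-J)(j-J)]\ge(i-m)(j-m)=\Big(\frac M2-y\Big)^2-\frac{(i-j)^2}4.
\]
If $y\ge m_0$, the upper bound in~\eqref{E:m} is clear. Otherwise $M/2-y\ge\theta m_0$, and
\[
\frac{(i-j)^2}4\ge\Big(\frac M2-y-\theta y\Big)\Big(\frac M2-y+\theta y\Big)\ge(1+\theta)(m_0-y)\,\theta m_0=\frac{\theta M}2(m_0-y).
\]
This proves~\eqref{E:m}.
\end{proof}

\begin{proof}[Proof of~\eqref{E:sinh}]
Let $s=2h_2$ and $t=2h_1$. Integrating the lower bound of Lemma~\ref{L:score} gives $P_t\ge e^{-U}P_s$ pointwise, where
\[
U=\log\frac{1-e^{-\eps t}}{1-e^{-\eps s}}+\frac{\eps^2(t-s)M}{2(1+\lambda)}\ge0.
\]
Since $\E_sM=2L+1=(1+\lambda)/\eps$, Jensen's inequality gives
\[
1-\|P_t-P_s\|_{TV}=\sum_{i,j}P_t(i,j)\wedge P_s(i,j)\ge\E_se^{-U}\ge e^{-\E_sU}=\frac{\sinh(\eps s/2)}{\sinh(\eps t/2)}.\qedhere
\]
\end{proof}

\step{Step 2. Passing to the Gaussian limit.}
We use the following local limit theorem, due to Platonov; see~\cite{Pit97}. There is an absolute constant $C$ such that every sum $Y$ of independent Bernoulli variables with variance $\sigma^2>0$ satisfies
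\[
\sup_{k\in\ZZ}\big|\sigma\,\P(Y=k)-\varphi\big((k-\E Y)/\sigma\big)\big|\le C/\sigma.
\]
In particular, by~\eqref{E:binom}, there is an absolute constant $C_0$ with
\begin{equation}\label{E:max}
\max_jp_t(i,j)\le\frac{C_0(1-\lambda\eta)}{\sqrt{i\eta(1-\eta)}}\qquad(i\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:limit} and of~\eqref{E:twolimit}]
Fix $t$ and let $\eps\to0$, so that $\eta\to t/(1+t)$. Suppose that $\eps i\to x\in(0,\infty)$ and $(j-i)/\sqrt i\to z$. The sum in~\eqref{E:binom} has mean $j+(i-j)(1-\eta)-j\eps\eta$, and its variance is asymptotic to $2it/(1+t)^2$. The local limit theorem gives
\begin{equation}\label{E:llt}
\sqrt i\,p_t(i,j)\to(2t)^{-1/2}\varphi\big(z/\sqrt{2t}\big).
\end{equation}

Root $T$ at leaf $1$ and condition on $N_1=i$, where $\eps i\to x$. For $v\ne1$ let $Z_v=(N_v+U_v-i)/\sqrt i$, with the $U_v$ independent and uniform on $[0,1)$. The density of $(Z_v)_{v\ne1}$ at $(z_v)$ is a product over edges $(u,v)$ of the factors $\sqrt i\,p_{d_T(u,v)}(j_u,j_v)$, where $j_v=\lfloor i+\sqrt i\,z_v\rfloor$ and $z_1=0$. By~\eqref{E:llt}, it converges pointwise to the density of a Brownian motion on $T$ started from $0$ at leaf $1$, with variance $2$ per unit length. By Scheff\'e's lemma the convergence holds in total variation. Hence the leaf coordinates converge in total variation to $\mathcal N(0,2\Sigma_T)$, and likewise for $T'$.

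Adding the $U_v$ and rescaling do not change total variation distances. So the distance between $\LL_T(\cdot\mid N_1=i)$ and $\LL_{T'}(\cdot\mid N_1=i)$ tends to $\|\mathcal N(0,\Sigma_T)-\mathcal N(0,\Sigma_{T'})\|_{TV}$, uniformly for $\eps i$ in compact subsets of $(0,\infty)$. Under both trees $N_1$ has law $\pi$, so $\|\LL_T-\LL_{T'}\|_{TV}$ is the $\pi$-average of these conditional distances. As $\eps N_1$ converges in law to an exponential variable, the limit follows. Each leaf other than $1$ receives its own independent Gaussian increment. Hence both covariance matrices are nonsingular, and the limit is less than $1$.

For two leaves the limit is $\|\mathcal N(0,h_1)-\mathcal N(0,h_2)\|_{TV}$. The two densities cross where $z^2=h_1h_2\log(h_1/h_2)/(h_1-h_2)$, which gives~\eqref{E:twolimit}.
\end{proof}

\step{Step 3a. Comparing two edges.}
From now on $\lambda\ge1/2$, so $L\ge1$. In this step times lie in a fixed interval $[f,G]$, and constants depend only on $f$ and $G$. By~\eqref{E:eta},
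\begin{equation}\label{E:etabounds}
f/(1+f)\le\eta\le1-e^{-G}.
\end{equation}
Write $X_t=N_t-L$ and $\xi=X_t-\rho X_0$. Given $N_0$, the variable $\xi$ is a sum of $N_0+1$ independent centered family sizes, whose fourth moments are bounded by~\eqref{E:etabounds}. Computing their variances, we get
\begin{equation}\label{E:moments}
\E[\xi\mid N_0]=0,\qquad\E[\xi^2\mid N_0]=\alpha(t)N_0+\beta(t),\qquad\E[\xi^4\mid N_0]\le C(N_0+1)^2,
\end{equation}
where
\[
\alpha(t)=\frac{1+\lambda}{\eps}\rho(1-\rho),\qquad\beta(t)=L(1-\rho)\big(1+L(1-\rho)\big).
\]
At stationarity, therefore,
\begin{equation}\label{E:norms}
\|N_0\|_4\le CL,\qquad\|\xi\|_4\le C\sqrt L,\qquad\|N_t-N_0-\xi\|_4=(1-\rho)\|X_0\|_4\le C.
\end{equation}
Define $H(t)=-\E_t\log p_t(N_0,N_t)$ and $D(t,s)=\KL(P_t\,\|\,P_s)$.

\begin{lemma}\label{L:edge}
For $s,t\in[f,G]$ we have $D(t,s)\le C(t-s)^2$ and $|H(t)-\frac12\log(1/\eps)|\le C$.
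\end{lemma}

\begin{proof}
By Lemma~\ref{L:score}, for all $u\in[f,G]$,
\[
|S_u(i,j)|\le\Psi(i,j):=C\big(1+\eps^2M+(i-j)^2/M\big).
\]
Since $M\ge i+1$ and $(1-\rho)|i-L|\le G(1+\eps i)$, it follows from~\eqref{E:moments} that $\E_q\Psi^2\le C$ for all $q\in[f,G]$. This bound justifies the uses of Fubini's theorem below. We have $P_t-P_u=\int_u^tS_qP_q\,dq$ pointwise. Summing this identity shows that $\E_uS_u=0$ for almost every $u$. Multiplying it by $S_u$ before summing gives $\E_tS_u-\E_uS_u=\int_u^t\E_q[S_qS_u]\,dq$. Hence $|\E_tS_u|\le C|t-u|$ for almost every $u$, and
\[
D(t,s)=\int_s^t\E_tS_u\,du\le C(t-s)^2.
\]

An integer-valued variable with variance $v$ has entropy at most $\frac12\log(v+\frac1{12})+C$, as one sees by adding an independent uniform variable and comparing with a Gaussian. By~\eqref{E:moments} and Jensen's inequality, $H(t)\le\frac12\log(1/\eps)+C$. In the other direction,~\eqref{E:max} and~\eqref{E:etabounds} give $p_t(i,j)\le C(i+1)^{-1/2}$, so $H(t)\ge\frac12\E\log(N_0+1)-C$. Since $\pi(i)\le\eps$, we have $\P(\eps(N_0+1)\le y)\le y$ for all $y>0$. Thus $\E\log(N_0+1)\ge\log(1/\eps)-1$.
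\end{proof}

\step{Step 3b. Comparing two trees.}
For binary $T,T'$, let $\kappa=\kappa(T,T')$ be the number of splits of $T$ that are not splits of $T'$. Both trees have $2n-3$ edges, so $\kappa$ is symmetric, and $d(T,T')^2\ge2f^2\kappa$.

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
Take $G=(1+R^2/(2f^2))g\ge(\kappa+1)g$. In each tree, contract the $\kappa$ edges whose splits are absent from the other. The results have the same splits, so they are the same leaf-labelled tree~\cite{SS03}. An internal vertex of degree $m$ in this tree is the image of $m-2$ vertices of $T$ and of $m-2$ vertices of $T'$. Match these arbitrarily, so that $T$ and $T'$ have the same vertex set.

Root both trees at leaf $1$, and let $\widehat\LL_T,\widehat\LL_{T'}$ be the laws of the lengths at all vertices. Each is the product of $\pi$ at the root and one transition probability per edge. Under $T$, any pair $(N_u,N_v)$ has law $P_{d_T(u,v)}$. Therefore
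\begin{equation}\label{E:KL}
\KL(\widehat\LL_T\,\|\,\widehat\LL_{T'})
=\sum_{uv\in T'}\Big[H(d_T(u,v))+D\big(d_T(u,v),d_{T'}(u,v)\big)\Big]-\sum_{uv\in T}H(d_T(u,v)),
\end{equation}
where the sums are over edges.

Call a vertex critical if its image has degree at least four. There are at most $2\kappa$ critical vertices. An edge with no critical endpoint belongs to both trees and has the same split $\sigma$ in both. Its two $H$ terms cancel, so by Lemma~\ref{L:edge} it contributes at most $C(w_T(\sigma)-w_{T'}(\sigma))^2$.

The two trees have equally many remaining edges, at most $6\kappa$ each. If $uv$ is such an edge of $T'$, the images of $u$ and $v$ are equal or adjacent, so $d_T(u,v)\in[f,G]$. By Lemma~\ref{L:edge}, the terms $\frac12\log(1/\eps)$ cancel and these edges contribute at most $C\kappa$ in total.

Thus~\eqref{E:KL} is at most $C\,d(T,T')^2$. Restricting to the leaves can only decrease the divergence. The bound on total variation follows from the Bretagnolle--Huber inequality $\|P-Q\|_{TV}\le1-\frac12e^{-\KL(P\|Q)}$; see~\cite{Tsy09}.
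\end{proof}

\step{Step 4a. Estimating ancestral lengths.}
We now construct tests. We work along a sequence $\lambda\nearrow1$ and drop $\lambda$ from the notation for the trees. We may assume that $e^{\eps g}\le11/10$. Then on $[0,g]$,
\begin{equation}\label{E:alpha}
\alpha'(t)=(1+\lambda)\rho(2\rho-1)\in[1,2],\qquad|\beta'(t)|\le C.
\end{equation}
In this step and the next, constants depend only on $f$ and $g$.

We will need to know that averages of lengths are rarely small. Let $\zeta>0$. Since $\pi(i)\le\eps$, each vertex satisfies $\P(N_v<\zeta L)\le\zeta+\eps$. Given weights $a_v\ge0$ that sum to $1$, Markov's inequality applied to $\sum_va_v\mathbf 1\{N_v<\zeta L\}$ gives
\begin{equation}\label{E:small}
\P\Big(\sum_va_vN_v<\zeta L/2\Big)\le2(\zeta+\eps).
\end{equation}

In a rooted tree, write $v^-$ for the parent of $v$, $|v|$ for the number of edges from $v$ to the root, and $w\prec v$ if $w$ is a strict descendant of $v$. Let $t_v$ be the length of the edge above $v$, and put
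\[
X_v=N_v-L,\qquad\xi_v=X_v-e^{-\eps t_v}X_{v^-},\qquad\FF_v=\sigma(N_w:w\not\prec v).
\]
Listed in order of increasing $|v|$, the $\xi_v$ are martingale differences.

A \textbf{shared clade} is a subtree that can be detached from each of $T$ and $T'$ by cutting one edge, and that has the same rooted leaf-labelled topology in both. We identify its two copies and root the trees outside it. For $v$ below its top vertex, let $t_v,t'_v$ be the two edge lengths and let $\delta_v=t'_v-t_v$. The \textbf{mass} of the clade is $(\sum_v\delta_v^2)^{1/2}$. On the clade, define recursively
\[
Y_v=X_v\ \text{ for a leaf},\qquad Y_v=\tfrac12(A_{v_1}+A_{v_2})\ \text{ if $v$ has children $v_1,v_2$},\qquad A_v=e^{\eps t_v}Y_v.
\]
Define $Y'_v,A'_v$ in the same way from $t'$. All of these are functions of the leaf lengths.

Put $r=11/20$, so that $e^{\eps g}/2\le r$ and $2r^2<1$. A vertex has at most $2^k$ descendants $k$ levels below it. By Cauchy--Schwarz on each level and the triangle inequality, all real $(y_w)$ satisfy
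\begin{equation}\label{E:l2}
\sum_v\Big(\sum_{w\preceq v}r^{|w|-|v|}|y_w|\Big)^2\le\Big(\sum_{k\ge0}(\sqrt2\,r)^k\Big)^2\sum_wy_w^2\le C\sum_wy_w^2.
\end{equation}
Let $\widehat\delta_v=\sum_{w\prec v}r^{|w|-|v|}|\delta_w|$. By~\eqref{E:l2}, the $\ell^2$ norm of $\widehat\delta$ is at most $C$ times the mass.

\begin{lemma}\label{L:anc}
Under $T$, we have $Y_v-X_v=\sum_{w\prec v}c_w\xi_w$ with deterministic $0\le c_w\le r^{|w|-|v|}$, and $\|Y_v-X_v\|_4\le C\sqrt L$. The same holds for $Y'_v$ under $T'$. Under $T'$, moreover, $\|Y_v-Y'_v\|_4\le C\widehat\delta_v$.
\end{lemma}

\begin{proof}
For a child $w$ of $v$ we have $A_w-X_v=e^{\eps t_w}(Y_w-X_w+\xi_w)$. Iterating gives the expansion. Burkholder's inequality~\cite{Bur73}, Minkowski's inequality and~\eqref{E:norms} give
\[
\|Y_v-X_v\|_4^2\le C\sum_wc_w^2\|\xi_w\|_4^2\le CL\sum_k(2r^2)^k\le CL.
\]
For the last claim, write $A_w-A'_w=e^{\eps t_w}(Y_w-Y'_w)+(e^{\eps t_w}-e^{\eps t'_w})Y'_w$. Under $T'$ we have $\|Y'_w\|_4\le CL\le C/\eps$. Hence
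\[
\|Y_v-Y'_v\|_4\le\sum_{w:\,w^-=v}\big(r\|Y_w-Y'_w\|_4+C|\delta_w|\big),
\]
and the claim follows by induction from the leaves.
\end{proof}

\step{Step 4b. Testing edge lengths.}

\begin{lemma}\label{L:clade}
If $T$ and $T'$ have a shared clade whose mass tends to infinity, then $\|\LL_T-\LL_{T'}\|_{TV}\to1$.
\end{lemma}

\begin{proof}
Fix $K\ge2g$ and $\zeta>0$. Replace the clade by a minimal subclade of mass at least $K$. Its squared mass is at most $2K^2+2g^2\le4K^2$. Let $I$ be the set of vertices at least two levels below its top. Then $\sum_{v\in I}\delta_v^2\ge K^2-2g^2\ge K^2/2$.

For $v\in I$, let $p=p(v)$ be its parent, $q=q(v)$ its grandparent, $s$ its sibling, $u$ the sibling of $p$, and $v_1,v_2$ its children. If $v$ is a leaf, read $A_{v_1}$ and $A_{v_2}$ as $X_v$. Define
\[
V_v=(A_{v_1}-e^{-\eps t_v}A_s)(A_{v_2}-A_u)-\alpha(t_v)(A_s+L)-\beta(t_v),\qquad W=\sum_{v\in I}\delta_vV_v.
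\]
Define $V'_v$ by the same formula with $t'$ and $A'$, and put $W'=\sum_{v\in I}\delta_vV'_v$.

\medskip
\emph{Behavior under $T$.} The two factors in $V_v$ equal
\[
\xi_v+(A_{v_1}-X_v)-e^{-\eps t_v}(A_s-X_p)
\quad\text{and}\quad
\xi_v+(A_{v_2}-X_v)+(e^{-\eps t_v}X_p-A_u).
\]
Given $\FF_p$, the four variables $\xi_v$, $A_{v_1}-X_v$, $A_{v_2}-X_v$ and $A_s-X_p$ are centered and pairwise orthogonal, while $e^{-\eps t_v}X_p-A_u$ is known. So the product has conditional mean $\E[\xi_v^2\mid\FF_p]=\alpha(t_v)N_p+\beta(t_v)$. Since $\E[A_s+L\mid\FF_p]=N_p$, we obtain
\begin{equation}\label{E:centered}
\E[V_v\mid\FF_{p(v)}]=0.
\end{equation}
By Lemma~\ref{L:anc} and~\eqref{E:norms}, both factors are $O(\sqrt L)$ in $L^4$. Hence $\|V_v\|_2\le CL$.

Take $v,w\in I$ with $|q(w)|\le|q(v)|$. If $q(v)$ is neither $q(w)$ nor one of its descendants, then $V_w$ is $\FF_{p(v)}$-measurable, and $\E[V_vV_w]=0$ by~\eqref{E:centered}. Otherwise $q(v)$ is $k\ge0$ levels below $q(w)$, and we claim that
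\begin{equation}\label{E:cov}
|\E[V_vV_w]|\le Cr^kL^2.
\end{equation}
For $k\le1$ this is Cauchy--Schwarz. For $k\ge2$, the leaves below $p(v)$ enter each $A$ in $V_w$ only through a multiple of $Y_{p(v)}$, with coefficient at most $Cr^k$. Replace $Y_{p(v)}$ by $X_{p(v)}$ in these terms. The result is $\FF_{p(v)}$-measurable, hence orthogonal to $V_v$. By Lemma~\ref{L:anc}, it differs from $V_w$ by at most $Cr^kL$ in $L^2$. This proves~\eqref{E:cov}.

Each vertex has at most four grandchildren, so~\eqref{E:cov} and~\eqref{E:l2} give $\E W^2\le CK^2L^2$ under $T$. The same argument gives $\E W'^2\le CK^2L^2$ under $T'$.

\medskip
\emph{Behavior under $T'$.} By Lemma~\ref{L:anc}, each factor in $V_v$ differs from the corresponding factor in $V'_v$ by at most $C\widehat\delta_q$ in $L^4$. So the two products differ by at most $C(\widehat\delta_q\sqrt L+\widehat\delta_q^{\,2})$ in $L^1$. Next,
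\[
\alpha(t'_v)(A'_s+L)-\alpha(t_v)(A_s+L)
=\big(\alpha(t'_v)-\alpha(t_v)\big)\big(N_p+(A'_s-X_p)\big)+\alpha(t_v)(A'_s-A_s).
\]
Using~\eqref{E:alpha} and $|\delta_v|\le C\widehat\delta_q$, we conclude that
\[
V_v=V'_v+\big(\alpha(t'_v)-\alpha(t_v)\big)N_p+R_v,\qquad\E|R_v|\le C\big(\widehat\delta_q\sqrt L+\widehat\delta_q^{\,2}\big).
\]
By~\eqref{E:alpha} again, $\delta_v(\alpha(t'_v)-\alpha(t_v))\ge\delta_v^2$. As the $\ell^2$ norms of $\delta$ and $\widehat\delta$ are at most $CK$,
\[
W\ge\sum_{v\in I}\delta_v^2N_{p(v)}+W'-\sum_{v\in I}|\delta_vR_v|,\qquad\E\sum_{v\in I}|\delta_vR_v|\le CK^2(\sqrt L+K).
\]
By~\eqref{E:small}, the first sum is at least $\zeta LK^2/4$ with probability at least $1-2(\zeta+\eps)$.

\medskip
\emph{The test.} Decide in favor of $T'$ when $W>\zeta LK^2/8$. By the inequalities of Chebyshev and Markov, the two error probabilities sum to at most
\[
2(\zeta+\eps)+\frac C{\zeta^2K^2}+\frac{C(\sqrt L+K)}{\zeta L}.
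\]
Let $\lambda\nearrow1$, then $K\to\infty$, then $\zeta\to0$.
\end{proof}

\step{Step 5a. Locating differences in topology.}
Suppose now that $\kappa(T,T')\to\infty$. As long as the two trees have a common cherry, delete its two leaves from both and regard their neighbor as a new leaf. This is the subtree reduction of~\cite{AS01}. It ends with binary trees $S,S'$ on a common leaf set, with no common cherry and with the same value of $\kappa$. Each leaf $x$ of $S$ is the top of a shared clade of $T$ and $T'$, possibly a single vertex, which we call the \textbf{block} of $x$. Let $\ell,\ell'$ be the graph distances in $S,S'$.

A \textbf{conflict of size $D$} is a set of four leaves that has diameter at most $D$ for both $\ell$ and $\ell'$, and on which $S$ and $S'$ induce different topologies. We write $ab|cd$ for the topology in which the paths from $a$ to $b$ and from $c$ to $d$ are disjoint.

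\begin{lemma}\label{L:conflicts}
Suppose there is a nondecreasing function $\omega$, not depending on $\lambda$, such that $\ell\vee\ell'\le\omega(\ell\wedge\ell')<\infty$ on all pairs of leaves. Then there are a constant $D$ and a subsequence along which the number of conflicts of size $D$ tends to infinity.
\end{lemma}

\begin{proof}
The \emph{depth} of a directed edge $(u,v)$ is the graph distance from $v$ to the nearest leaf on the same side of the edge as $v$. By symmetry, and passing to a subsequence, we may assume that $S$ has $m$ cherries, that $S'$ has at most $m$, and that $m$ is bounded or tends to infinity.

\medskip
\emph{Bounded $m$.} A directed edge of depth $R\ge1$ has at least $2^{R-1}$ cherries beyond it. So all depths in $S$ are at most a constant $R_0$. Let $e$ be an edge of $S$ whose split $A|B$ is not a split of $S'$. Assign to each vertex on the $A$ side of $e$ a nearest leaf among those that lie beyond it as seen from $e$. Adjacent vertices are assigned leaves at distance at most $2R_0+1$. Call two distinct leaves \emph{close} if they are within this distance in $S$. Then $A$ is connected by close pairs within $A$, and similarly for $B$.

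It follows that the subtree of $S'$ spanned by $A$ is the union of the $S'$-paths between close pairs in $A$, and similarly for $B$. These two subtrees meet, since otherwise an edge of $S'$ would separate $A$ from $B$. So there are close pairs $a,a'\in A$ and $b,b'\in B$ whose $S'$-paths meet. These four leaves have topology $aa'|bb'$ in $S$ but not in $S'$. Their $\ell'$-diameter is at most $2\omega(2R_0+1)$, so they form a conflict of some constant size $D$. As $e$ lies on the $S$-path from $a$ to $b$, each conflict arises from a bounded number of edges. There are $\kappa\to\infty$ choices of $e$, which finishes this case.

\medskip
\emph{Unbounded $m$.} We first show that, for $R\ge3$, the tree $S'$ has at most $2^{4-R}m$ directed edges of depth at least $R$. Root $S'$ at a leaf. Let $n_j$ count the non-root vertices whose nearest descendant leaf is at distance at least $j$. The vertices with two internal children are fewer than those with two leaf children, so $n_2\le m$. Both children of a vertex counted by $n_{j+1}$ are counted by $n_j$, so $n_{j+1}\le n_j/2$. If $(u,v)$ has depth at least $R$, then $v$ has a child $w\ne u$ counted by $n_{R-1}$, and each $w$ arises from at most two directed edges. The count is thus at most $2n_{R-1}\le2^{4-R}m$.

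Each cherry $\{x,y\}$ of $S$ satisfies $3\le\ell'(x,y)\le\omega(2)$, since it is not a cherry of $S'$. A vertex of $S'$ lies on at most $C_1$ of the corresponding $S'$-paths, where $C_1$ depends only on $\omega(2)$. Choose a constant $R\ge3$ with $C_12^{4-R}\le1/2$. Then for at least $m/2$ cherries, every directed edge leaving the path has depth less than $R$. For such a cherry, let $u$ and $v$ be nearest leaves in the branches that leave the path next to $x$ and next to $y$, respectively. These leaves have topology $xy|uv$ in $S$ and $xu|yv$ in $S'$. Their $\ell'$-diameter is at most $\omega(2)+2R$, so they form a conflict of constant size. Each conflict arises from at most two cherries, and $m\to\infty$.
\end{proof}

\step{Step 5b. Testing topologies.}

\begin{lemma}\label{L:topology}
If $\kappa(T,T')\to\infty$, then $\|\LL_T-\LL_{T'}\|_{TV}\to1$ along a subsequence.
\end{lemma}

\begin{proof}
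If the masses of the blocks are unbounded along the sequence, apply Lemma~\ref{L:clade}. So assume that they are bounded, and let constants depend on the bound. For a leaf $x$ of $S$, let $Y_x$ be the estimator of Step 4a on its block. By Lemma~\ref{L:anc},
\begin{equation}\label{E:blocks}
\|Y_x-Y'_x\|_4\le C\ \text{ under }T',\qquad\|Y_x-X_x\|_4\le C\sqrt L\ \text{ under both trees}.
\end{equation}
Either the hypothesis of Lemma~\ref{L:conflicts} holds, or along a subsequence there are leaves $x,y$ for which one of $\ell(x,y),\ell'(x,y)$ is bounded and the other diverges.

\medskip
\emph{Case 1: a separated pair.} By symmetry, say that $\ell(x,y)$ is bounded and $\ell'(x,y)\to\infty$. Under $T$, the variable $(Y_x-Y_y)/\sqrt L$ is tight, by~\eqref{E:blocks} and~\eqref{E:norms}. Under $T'$, the pair $(N_x,N_y)$ has law $P_t$ with $t\to\infty$. Fix $s,z,\zeta>0$, condition on $N_0$ and $N_{t-s}$, and apply~\eqref{E:max} at time $s$ on the event $N_{t-s}\ge\zeta L$. At time $s$ we have $(1-\lambda\eta)/\sqrt{\eta(1-\eta)}\to s^{-1/2}$. Hence
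\[
\limsup_{\lambda\nearrow1}\P\big(|N_t-N_0|\le z\sqrt L\big)\le\zeta+\frac{2C_0z}{\sqrt{\zeta s}}.
\]
Let $s\to\infty$ and then $\zeta\to0$. Together with~\eqref{E:blocks}, this shows that $|Y_x-Y_y|/\sqrt L\to\infty$ in probability under $T'$. So the total variation distance tends to $1$.

\medskip
\emph{Case 2: many conflicts.} Take $D$ and the subsequence from Lemma~\ref{L:conflicts}, and let constants depend on $D$. In each tree, the subtree spanned by a conflict of size $D$ meets only a bounded number of the others. So for any fixed $K$ we can eventually choose $K$ conflicts whose spanned subtrees are pairwise vertex-disjoint in both $S$ and $S'$. Label the $j$th one so that its topology is $ab|cd$ in $S$ and $ac|bd$ in $S'$, and put
\[
Q_j=(Y_a-Y_c)(Y_b-Y_d),\qquad W=\sum_{j=1}^KQ_j.
\]

Work under either of the two trees, rooted at an internal vertex of its reduced tree, and define the $\xi_v$ with respect to that tree. Let $E_j$ be the connected set formed by the subtree spanned by the $j$th conflict and its four blocks. Let $o_j$ be the vertex of $E_j$ closest to the root. By~\eqref{E:norms}, Lemma~\ref{L:anc} and~\eqref{E:blocks},
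\[
Y_a-Y_c=\sum_v\chi_v\xi_v+O(1),\qquad Y_b-Y_d=\sum_v\psi_v\xi_v+O(1)\qquad\text{in }L^4,
\]
and both sums are $O(\sqrt L)$ in $L^4$. Here $\chi$ is deterministic and is supported on the edges of the path from $a$ to $c$ and of the blocks of $a$ and $c$. On the path it equals $\pm1$, according to the direction of travel. The same holds for $\psi$, with $b$ and $d$.

Let $\widetilde Q_j$ be the product of the two sums. Then $\|Q_j-\widetilde Q_j\|_2\le C\sqrt L$ and $\|\widetilde Q_j\|_2\le CL$. By the orthogonality of martingale differences,
\[
\overline Q_j:=\E[\widetilde Q_j\mid\FF_{o_j}]=\sum_v\chi_v\psi_v\,\E[\xi_v^2\mid N_{o_j}].
\]
Under $T'$ the two paths are disjoint, so $\overline Q_j=0$. Under $T$ they share at least one edge, and they traverse all shared edges in the same direction. On a shared edge,~\eqref{E:moments} and~\eqref{E:alpha} give
\[
\E[\xi_v^2\mid N_{o_j}]\ge f\,\E[N_{v^-}\mid N_{o_j}]\ge fe^{-\eps gD}N_{o_j}.
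\]
Thus $\overline Q_j\ge c_0N_{o_j}$ under $T$, with $c_0=f(10/11)^D$.

Order the conflicts so that $|o_j|$ is nondecreasing. If $j<j'$, then $E_j$ contains no strict descendant of $o_{j'}$. Indeed, the path from $o_j$ to such a vertex would lie in $E_j$ and pass through $o_{j'}$, whereas $E_j$ and $E_{j'}$ are disjoint. So $\widetilde Q_j-\overline Q_j$ is $\FF_{o_{j'}}$-measurable, and the variables $\widetilde Q_j-\overline Q_j$ are orthogonal. Under either tree, therefore,
\[
\Big\|W-\sum_j\overline Q_j\Big\|_2\le C\big(\sqrt K\,L+K\sqrt L\big).
\]
Decide in favor of $T$ when $W>c_0\zeta KL/4$. By~\eqref{E:small} and Chebyshev's inequality, the two error probabilities sum to at most
\[
2(\zeta+\eps)+\frac C{\zeta^2}\Big(\frac1K+\frac1L\Big).
\]
Let $\lambda\nearrow1$, then $K\to\infty$, then $\zeta\to0$.
\end{proof}

\step{Step 6. Completing the proof of Theorem~\ref{T:main}(ii).}
If $d(T,T')$ does not tend to infinity, then it is bounded along a subsequence. By part~(i), the total variation distance stays away from $1$ along that subsequence.

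Conversely, suppose that $d(T,T')\to\infty$. It suffices to show that every sequence $\lambda\nearrow1$ has a subsequence along which the total variation distance tends to $1$. If $\kappa(T,T')$ is unbounded, this follows from Lemma~\ref{L:topology}. So assume that $\kappa$ is bounded. Let $T''$ have the topology of $T$, the edge lengths of $T'$ on the common splits, and the edge lengths of $T$ on the other splits. Then
\[
d(T',T'')^2\le2\kappa g^2,\qquad d(T,T'')^2\ge d(T,T')^2-2\kappa g^2\to\infty.
\]
Cutting the edge at leaf $1$ leaves a shared clade of $T$ and $T''$ whose mass diverges. By Lemma~\ref{L:clade}, there are events $\mathcal A$ with $\LL_T(\mathcal A)\to1$ and $\LL_{T''}(\mathcal A)\to0$. By the data processing inequality and part~(i),
\[
\LL_{T'}(\mathcal A)\,\log\frac1{\LL_{T''}(\mathcal A)}\le\KL(\LL_{T'}\,\|\,\LL_{T''})+\log2\le C.
\]
Hence $\LL_{T'}(\mathcal A)\to0$, and so $\|\LL_T-\LL_{T'}\|_{TV}\to1$. \qed

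\begin{thebibliography}{EKPS00}

\bibitem[AS01]{AS01}
B.~L. Allen and M.~Steel.
Subtree transfer operations and their induced metrics on evolutionary trees.
\emph{Ann. Comb.} 5, 2001.

\bibitem[Bur73]{Bur73}
D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Ann. Probab.} 1, 1973.

\bibitem[EKPS00]{EKPS00}
W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman.
Broadcasting on trees and the Ising model.
\emph{Ann. Appl. Probab.} 10, 2000.

\bibitem[Fel85]{Fel85}
J.~Felsenstein.
Phylogenies and the comparative method.
\emph{Amer. Naturalist} 125, 1985.

\bibitem[FLR20]{FLR20}
W.-T.~L. Fan, B.~Legried and S.~Roch.
Impossibility of consistent distance estimation from sequence lengths under the TKF91 model.
arXiv:2005.11625, 2020.

\bibitem[FLR22]{FLR22}
W.-T.~L. Fan, B.~Legried and S.~Roch.
An impossibility result for phylogeny reconstruction from $k$-mer counts.
arXiv:2010.14460, version of 2022.

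\bibitem[KF94]{KF94}
M.~K. Kuhner and J.~Felsenstein.
A simulation comparison of phylogeny algorithms under equal and unequal evolutionary rates.
\emph{Mol. Biol. Evol.} 11, 1994.

\bibitem[LY86]{LY86}
P.~Li and S.-T. Yau.
On the parabolic kernel of the Schr\"odinger operator.
\emph{Acta Math.} 156, 1986.

\bibitem[Pit97]{Pit97}
J.~Pitman.
Probabilistic bounds on the coefficients of polynomials with only real zeros.
\emph{J. Combin. Theory Ser. A} 77:279--303, 1997.

\bibitem[RS17]{RS17}
S.~Roch and A.~Sly.
Phase transition in the sample complexity of likelihood-based phylogeny inference.
\emph{Probab. Theory Related Fields} 169, 2017. arXiv:1508.01964.

\bibitem[SS03]{SS03}
C.~Semple and M.~Steel.
\emph{Phylogenetics}.
Oxford University Press, 2003.

\bibitem[SS06]{SS06}
M.~A. Steel and L.~A. Sz\'ekely.
On the variational distance of two trees.
\emph{Ann. Appl. Probab.} 16, 2006. arXiv:math/0610323.

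\bibitem[Tha06]{Tha06}
B.~D. Thatte.
Invertibility of the TKF model of sequence evolution.
\emph{Math. Biosci.} 200, 2006.

\bibitem[TKF91]{TKF91}
J.~L. Thorne, H.~Kishino and J.~Felsenstein.
An evolutionary model for maximum likelihood alignment of DNA sequences.
\emph{J. Mol. Evol.} 33, 1991.

\bibitem[Tsy09]{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[XLF24]{XLF24}
A.~Xue, B.~Legried and W.-T.~L. Fan.
Joint identifiability of ancestral sequence, phylogeny and mutation rates under the TKF91 model.
arXiv:2410.09620, 2024.

\end{thebibliography}

\end{document}
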